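# Estimating the Renewal Function with Heavy-Tailed Claims beyond the Range of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate the renewal function of a non-arithmetic distribution whose tail is regularly varying with index $-1/\xi$. A Pareto tail is fitted above a threshold, and the renewal function of the fitted distribution is computed. If the threshold makes the bias of the fit negligible, the studentized logarithm of the estimator is asymptotically normal for every $\xi\neq1$ and every sequence of horizons tending to infinity. The mean may be infinite. For $\xi=1$ the same holds for horizons up to $e^{o(\sqrt k)}$ times the threshold, where $k$ is the expected number of exceedances. For $\xi<1$ we obtain a conservative simultaneous band for all horizons above the threshold. Over second-order Pareto classes with known second-order exponent, a single threshold attains the minimax rate at all growing horizons, apart from a restriction on the horizon near $\xi=1$.

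**Keywords**—Renewal function, heavy tails, peaks over threshold, infinite mean, minimax rate.

## I. INTRODUCTION AND MOTIVATION

The renewal function gives the expected number of claims, failures or arrivals before a given time. Under heavy tails, its value at a distant horizon depends on a part of the distribution that the sample has not reached. Inference therefore requires extrapolation, and a measure of the error that extrapolation causes.

Let $X,X_1,\dots,X_n$ be i.i.d. non-negative random variables with distribution function (df) $F$, tail $\bar F=1-F$ and mean $\mu\le\infty$. Put
$$H_F(t)=\sum_{j\ge1}F^{*j}(t),\qquad U_F(t)=1+H_F(t).\tag{1}$$

Nonparametric estimators of $H_F$ were studied by Frees [8], Grübel and Pitts [9], Harel et al. [11] and Markovich and Krieger [14]. The limit theorems in this literature concern bounded horizons or require moment conditions. For non-arithmetic $F$ with finite mean and infinite variance, Sgibnev [18] proved that $H_F(t)-t/\mu\sim H^{(2)}_F(t)-t/\mu$, where
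$$H_F^{(2)}(t)=\frac t\mu+\frac1{\mu^2}\int_0^t\!\int_y^\infty\bar F(x)\,dx\,dy.\tag{2}$$
Bebbington et al. [1] estimated (2) empirically. Necir et al. [15] and Rassoul [17] estimated it by the peaks over threshold (POT) method.

The main theorem of [17] asserts asymptotic normality in the model
$$\bar F(x)=cx^{-1/\xi}\bigl(1+x^{-\delta}\mathbb L(x)\bigr),\qquad 1/2<\xi<1,\tag{3}$$
with $\mathbb L$ slowly varying. There the horizon equals the threshold and has order $n^\beta$, with $\xi/(1+2\xi\delta)<\beta<\xi/4$. This forces $\xi\delta>3/2$, and the horizon stays far below the sample maximum, which has order $n^\xi$. Moreover, the error of (2) cannot be ignored. Section IV shows that for $2/3<\xi<1$ the theorem of [17] fails with its stated centering at $H_F$.

We separate the horizon from the threshold and dispense with (2). This gives three improvements.

- Asymptotic normality holds around the true renewal function, with a standard error computed from the data. It needs only a non-arithmetic df with regularly varying tail and a threshold of negligible bias. Every $\xi>0$ is covered, and the horizon may grow at any speed unless $\xi=1$.
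- For $\xi<1$, one confidence band covers all horizons above the threshold.
- With a suitable threshold, the estimator attains the minimax rate over second-order Pareto classes with known second-order exponent. We determine this rate as a function of the horizon, which is again restricted only near $\xi=1$.

We know of no earlier result of these kinds for a renewal function estimator that extrapolates the tail. Several ingredients are borrowed. The tail fit is that of Hill [12] and Weissman [20]. Peng [16] and Johansson [13] joined a fitted tail to an empirical body in order to estimate the mean. Plugging an estimated df into (1) and linearizing is the approach of [9] and [11]. The tail perturbation in our lower bound follows Hall and Welsh [10].

Section II contains the assumptions, Section III the results, Section IV some examples and Section V the proofs.

## II. MAIN ASSUMPTIONS, NOTATIONS, AND THE POT METHOD

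### A. Distribution functions

Throughout, $\bar F$ is regularly varying with index $-\alpha$, where $\alpha=1/\xi\in(0,\infty)$. Write
$$\theta=\alpha\wedge1,\qquad m(t)=m_F(t)=\int_0^t\bar F(x)\,dx,\qquad q(t)=E(X\wedge t)^2 .$$
The distance from a Pareto tail near and above the level $u$ is measured by
$$\omega(u)=\sup_{y\ge1/2}\frac{\bigl|\log\bigl(y^\alpha\bar F(uy)/\bar F(u)\bigr)\bigr|}{1+\log_+y}.\tag{4}$$
Potter's bounds give $\omega(u)\to0$ as $u\to\infty$. We use these bounds and Karamata's theorem [2] freely. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

### B. The POT method

The threshold $\hat u$ may be random. We assume that, for some deterministic $u=u_n\to\infty$ and with $p=\bar F(u)$,
$$\hat u/u\xrightarrow{P}1,\qquad k:=np\to\infty,\qquad \sqrt k\,\omega(u)\to0.\tag{5}$$
Such thresholds exist for every regularly varying tail: it suffices that $k$ grow slowly enough. One may take $\hat u=u$ or, by Chebyshev's inequality, the order statistic $X_{n-j:n}$ with $j\sim k$. In model (3), the last condition follows from Smith's condition $\sqrt k\,u^{-\delta}\mathbb L(u)\to0$ [19], which is also used in [17]. We write $\lambda(x)=\log_+(x/u)$.

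Let $F_n$ be the empirical df, and set
$$\hat p=\bar F_n(\hat u),\qquad \hat\xi=\frac1{n\hat p}\sum_{i=1}^n\log_+\frac{X_i}{\hat u},\qquad\hat\alpha=1/\hat\xi .$$
The fitted df $\hat F$ equals $F_n$ on $[0,\hat u)$, and
$$1-\hat F(x)=\hat p\,(x/\hat u)^{-\hat\alpha},\qquad x\ge\hat u.\tag{6}$$
Thus the excesses receive a generalized Pareto law with shape $\hat\xi$ and scale $\hat\xi\hat u$. On the event $\hat p\hat u=0$, whose probability tends to zero, all estimators may be defined arbitrarily.

### C. Facts from renewal theory

We also write $U_F$ for the renewal measure. Every df $G$ on $[0,\infty)$ with $G(0)<1$ satisfies
$$\int_{[0,t]}\bar G(t-r)\,U_G(dr)=1,\qquad U_G[s-x,s]\le U_G(x),\qquad \frac t{m_G(t)}\le U_G(t)\le\frac{2t}{m_G(t)};\tag{7}$$
see [7, Ch. XI] and [6, Lemma 1].

If $F$ is non-arithmetic and $\alpha\ge1$, then $U_F(s,s+y]\sim y/m(s)$ as $s\to\infty$, for each $y>0$. This is Blackwell's theorem when $\mu<\infty$, and Erickson's theorem [5] when $\alpha=1$ and $\mu=\infty$. (An atom at zero multiplies $U_F$ and $1/m$ by the same constant.) Here $m$ is slowly varying, so adding up short intervals gives, for each $\varepsilon>0$,
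$$U_F(J)\sim|J|/m(t)\quad\text{uniformly over intervals }J\subset[\varepsilon t,t]\text{ of length }|J|\ge1.\tag{8}$$

## III. THE NEW ESTIMATOR AND THE MAIN RESULTS

The estimator is
$$\hat H(t)=H_{\hat F}(t),\qquad \hat U(t)=1+\hat H(t).$$
To define its standard error, let
$$g_{t,\theta}(x)=\frac{\Gamma(1+\theta)^2}{\Gamma(1+2\theta)}\Bigl[1-(1-x/t)_+^{2\theta}\Bigr],\qquad x\ge0.\tag{9}$$
Write $g=g_{t,\theta}$ and $\hat g=g_{t,\hat\alpha\wedge1}$, and put
$$\hat a=\int_{\hat u}^\infty(x/\hat u)^{-\hat\alpha}\,d\hat g(x),\qquad \hat b=\hat\alpha\int_{\hat u}^\infty(x/\hat u)^{-\hat\alpha}\log(x/\hat u)\,d\hat g(x).$$
Let $\hat\sigma^2(t)$ be $\hat p\hat b^2$ plus the empirical variance of the $n$ numbers $\hat g(X_i\wedge\hat u)+\hat a\mathbf 1_{\{X_i>\hat u\}}$. Define
$$T_n(t)=\frac{\sqrt n}{\hat U(t)\hat\sigma(t)}\,\log\frac{1+\hat H(t)}{1+H_F(t)}.$$

**Theorem 1.** *Under (5),*
$$\sup_{t\ge0}\frac{|\log(\hat U(t)/U_F(t))|}{1+\lambda(t)}=O_P(k^{-1/2}).$$
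*If $\xi<1$, then also $\sup_{t\ge0}|\hat U(t)/U_F(t)-1|=O_P(k^{-1/2})$.*

**Theorem 2.** *Let $F$ be non-arithmetic with $\bar F$ regularly varying of index $-1/\xi$, $\xi>0$, and assume (5).*

*(i) Let $t_n\to\infty$. If $\xi=1$, assume in addition that $\lambda(t_n)=o(\sqrt k)$. Then*
$$T_n(t_n)\xrightarrow{D}\mathcal N(0,1).$$

*(ii) If $\xi<1$, then for every $z>0$,*
$$\liminf_{n\to\infty}P\Bigl(\sup_{t\ge u}|T_n(t)|\le z\Bigr)\ge P(\chi_4^2\le z^2).$$

The resulting confidence limits for $H_F(t)$ are
$$\hat U(t)\exp\bigl(\pm z\,\hat U(t)\hat\sigma(t)/\sqrt n\bigr)-1 .$$
The pointwise interval has the same form whether or not the mean and variance are finite. When $\xi<1$ or $\lambda(t_n)=o(\sqrt k)$, Theorem 1 allows the logarithm to be removed:
$$\frac{\sqrt n\,\bigl(\hat H(t_n)-H_F(t_n)\bigr)}{\hat U(t_n)^2\,\hat\sigma(t_n)}\xrightarrow{D}\mathcal N(0,1).$$

We turn to optimality. Fix $\rho>0$ and $K\ge2$. Let $\mathcal H$ consist of the dfs on $[0,\infty)$ such that, for some $\alpha,c\in[1/K,K]$,
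$$\bigl|\log(x^\alpha\bar F(x)/c)\bigr|\le Kx^{-\alpha\rho}\qquad(x\ge1).$$
This is a second-order Pareto class of the type used in [10] and [3]. A df satisfying (3) belongs to it if $\rho<\xi\delta$ and $K$ is large. Put $k_*=n^{2\rho/(2\rho+1)}$, $u_*=(n/k_*)^{1/\alpha}$, $v_*=t\wedge u_*$ and
$$r_n(t,\alpha)=\frac{\bigl(n^{-1}\int_1^{v_*}x^{1-\alpha}dx\bigr)^{1/2}+k_*^{-1/2}\int_{v_*}^tx^{-\alpha}\log(x/u_*)\,dx}{\int_1^tx^{-\alpha}dx}.\tag{10}$$

**Theorem 3.** *(i) Take $\hat u=X_{n-\lfloor k_*\rfloor:n}$. Then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{F,t}P_F\Bigl(\bigl|\log(\hat U(t)/U_F(t))\bigr|>Mr_n(t,\alpha)\Bigr)=0,$$
*where the supremum is over all $F\in\mathcal H$ and $t\ge2$ such that $\log t\le\sqrt{k_*}$ or $|\alpha-1|\ge1/K$.*

*(ii) Let $\alpha_0\in(1/K,K)$ and $t_n\to\infty$, with $\log t_n\le\sqrt{k_*}$ if $\alpha_0=1$. There is $c_0>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde U}\ \sup_{F\in\mathcal H:\,|\alpha-\alpha_0|\le k_*^{-1/2}}P_F\Bigl(\bigl|\log(\tilde U/U_F(t_n))\bigr|\ge c_0r_n(t_n,\alpha)\Bigr)\ge\frac14,$$
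*where the infimum is over all positive estimators.*

The threshold in Theorem 3 depends on neither $t$ nor $\xi$, but it does use $\rho$. For $F\in\mathcal H$, condition (5) is met by the slightly higher thresholds with $k\to\infty$ and $k=o(k_*)$. We do not treat adaptation to $\rho$ or optimal constants.

## IV. EXAMPLES

Evaluating (10) for fixed $\xi$ gives Table I, in which $L_*=\log_+(t/u_*)$.

**TABLE I.** Order of the minimax error for $\log U_F(t)$.

| Tail index | $r_n$ |
|---|---|
| $\xi<1/2$ | $n^{-1/2}$ |
| $\xi=1/2$ | $n^{-1/2}(\log v_*)^{1/2}$ |
| $1/2<\xi<1$ | $n^{-1/2}v_*^{1-1/(2\xi)}$ |
| $\xi=1$, $\log t\le\sqrt{k_*}$ | $n^{-1/2}v_*^{1/2}(1+L_*)^2/\log t$ |
| $\xi>1$ | $n^{-1/2}v_*^{1/(2\xi)}(1+L_*)$ |

For $1/2<\xi<1$ and $t\ge u_*$ the rate is $n^{-(\rho+1-\xi)/(2\rho+1)}$. This is faster than the rate $n^{\xi-1}$ of the sample mean.

For a Pareto law with $\xi>1$, the empirical renewal function fails beyond the range of the data. By (7), $U_{F_n}(t)\ge t/\bar X_n$, and $\bar X_n=O_P(n^{\xi-1})$. Hence $U_{F_n}(t)/U_F(t)\to\infty$ in probability when $t/n^\xi\to\infty$. In contrast, $\hat U(t)/U_F(t)\to1$ in probability whenever $\lambda(t)=o(\sqrt k)$.

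The next proposition explains why we avoid (2), and why $\xi=1$ is exceptional. Part (i) is a case of a theorem of Doney [4]; a short proof is included for convenience.

**Proposition 4.** *(i) If $F$ is non-arithmetic and $\bar F(x)\sim cx^{-\alpha}$ with $1<\alpha<3/2$, then $H_F(t)-H_F^{(2)}(t)\sim c't^{3-2\alpha}$ for some $c'>0$.*

*(ii) Let $\bar F(x)=1/x$ for $x\ge1$. Assume (5), $\log u=o(\sqrt k)$ and $\lambda(t_n)/\sqrt k\to z\in(0,\infty)$. Then*
$$U_F(t_n)/\hat U(t_n)\xrightarrow{D}(e^{zZ}-1)/(zZ),\qquad Z\sim\mathcal N(0,1).$$

The estimator of [17] is (2) evaluated at a fitted df. Take $t_n=n^\beta$ under the hypotheses of that paper. By Chebyshev's inequality and the $\sqrt k$-consistency of the generalized Pareto fit [19], both $\mu$ and $t_n^{-1}\int_0^{t_n}\int_y^\infty\bar F$ are estimated within $O_P(t_n^{1-\alpha/2}n^{-1/2})$. The estimator is therefore within $O_P(t_n^{2-\alpha/2}n^{-1/2})=o_P(1)$ of $H_F^{(2)}(t_n)$. By (i), for $2/3<\xi<1$ its distance from $H_F(t_n)$ tends to infinity, while the standard error stated in [17] tends to zero.

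Part (ii) shows that at $\xi=1$ the error is neither small nor normal once $\lambda(t_n)$ has order $\sqrt k$. A loss of consistency is unavoidable here. Since $r_n(e^{\sqrt{k_*}},1)\asymp1$, Theorem 3(ii) excludes any estimator whose relative error at that horizon tends to zero uniformly over $\mathcal H$.

## V. PROOFS

The main tool compares two renewal functions at an arbitrary horizon. For a df $G$ on $[0,\infty)$ with $G(0)<1$ and for $t>0$, define measures on $[0,t]$ by
$$\nu(J)=\frac{(U_F*U_G)(t-J)}{U_F(t)U_G(t)},\qquad\pi(dx)=U_F(t)\bar F(x)\,\nu(dx).$$

**Proposition 5.** *The measure $\pi$ is a probability, $\nu[0,x]\le U_F(x)/U_F(t)$, and*
$$\frac{U_F(t)}{U_G(t)}=\int\frac{\bar G}{\bar F}\,d\pi=1+U_F(t)\int(\bar G-\bar F)\,d\nu.\tag{11}$$
*For every non-decreasing $\phi\ge0$,*
$$\int\phi\,d\pi\le\frac9{m(t)}\int_0^t\phi(2x)\bar F(x)\,dx.\tag{12}$$

*Proof.* The first identity in (7) gives $\int\bar F\,d\nu=1/U_F(t)$ and $\int\bar G\,d\nu=1/U_G(t)$. So $\pi$ is a probability and (11) holds. The second relation in (7) gives the bound on $\nu[0,x]$. By the third,
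$$\pi[y,2y)\le\bar F(y)U_F(2y)\le\frac{4y\bar F(y)}{m(y)}\le8\,\frac{m(y)-m(y/2)}{m(y)}\le8\log\frac{m(y)}{m(y/2)} .$$
Sum over $y=2^jx\le t$, $j\ge0$, and use $\min(1,8z)\le9(1-e^{-z})$ for $z\ge0$. This gives
$$\pi[x,t]\le9\,\bigl(m(t)-m(x/2)\bigr)/m(t).$$
Integrating over the level sets of $\phi$ proves (12). ∎

**Lemma 6.** *(a) If dfs $G_n$ satisfy $m_{G_n}(t_ny)/m_{G_n}(t_n)\to y^{1-\theta}$ for all $y>0$, then*
$$U_{G_n}(t_n)\,m_{G_n}(t_n)/t_n\to1/\bigl(\Gamma(1+\theta)\Gamma(2-\theta)\bigr).$$
*In particular, $U_F$ is regularly varying with index $\theta$.*

*(b) Fix a non-arithmetic $F$. Let $t\to\infty$, and let $G$ vary so that $\sup_{s\le t}|U_G(s)/U_F(s)-1|\to0$. Then $\nu[0,x]/g(x)\to1$ uniformly on $[\varepsilon t,t]$ for each $\varepsilon>0$. If $\alpha\ge1$, the convergence is uniform on $[1,t]$.*

*Proof.* (a) This is Karamata's argument. Dropping the index $n$, we have for $z>0$
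$$\frac{m_G(t)}t\int e^{-zx/t}\,U_G(dx)=\Bigl(z^2\int_0^\infty e^{-zy}\frac{m_G(ty)}{m_G(t)}\,dy\Bigr)^{-1}\to\frac{z^{-\theta}}{\Gamma(2-\theta)} .$$
Dominated convergence applies because the ratio is at most $1\vee y$. Now use the continuity theorem for Laplace transforms [7, XIII.1].

(b) After rescaling to $[0,1]$, both $U_F/U_F(t)$ and $U_G/U_G(t)$ converge weakly to $\theta y^{\theta-1}dy$. The convolution square of this law gives mass $g_{1,\theta}(y)$ to $[1-y,1]$. So $\nu[0,ty]\to g_{1,\theta}(y)$, uniformly in $y$ by monotonicity. This proves the first claim.

Now let $\alpha\ge1$, $\varepsilon<1/4$ and $1\le x\le\varepsilon t$. We have
$$U_F(t)U_G(t)\,\nu[0,x]=\int_{[0,t]}U_F[t-r-x,\,t-r]\,U_G(dr).$$
By (8), the range $r\le(1-2\varepsilon)t$ contributes $(1-2\varepsilon+o(1))\,xt/m(t)^2$.

For $s,x\ge1$ we have $U_F[s-x,s]\le Cx/m(s)$, by (8) if $x\le s/2$ and by (7) otherwise. Group the remaining $r$ by the dyadic size of $t-r$, and use $U_G[t-y,t]\le U_G(y)\le Cy/m(y)$. For large $t$, their contribution is at most
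$$Cx\sum_{1\le2^j\le4\varepsilon t}\frac{2^j}{m(2^j)^2}\le\frac{C\varepsilon xt}{m(t)^2}.$$
Finally, $U_F(t)U_G(t)\sim t^2/m(t)^2$ and $g(x)=(x/t)(1+O(\varepsilon))$. Let $\varepsilon\to0$. ∎

Put $D=\bar F_n-\bar F$, and let $\operatorname{osc}_JD$ be its oscillation on an interval $J$. Then
$$E\operatorname{osc}_JD\le C\sqrt{\frac{F(J)}n},\qquad E\sup_{y\ge x}|D(y)|\le C\sqrt{\frac{\bar F(x)}n},\qquad E\sup_{y\le x}\frac{|D(y)|}{\bar F(y)}\le\frac2{\sqrt{n\bar F(x)}}.\tag{13}$$
The first two bounds follow by symmetrization and Doob's inequality for the random signs, taken in the order of the observations. The third is Doob's inequality for the martingale $\bar F_n/\bar F$. For a signed measure $\varrho$ we shall also use
$$\Bigl|\int_JD\,d\varrho\Bigr|\le|\varrho(J)|\sup_J|D|+|\varrho|(J)\operatorname{osc}_JD.\tag{14}$$

**Lemma 7.** *Let $\mu<\infty$ and $h(x)=\mu^{-1}\int_x^\infty\bar F$.*

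*(a) Every interval $J\subset[0,\infty)$ of length $y$ satisfies $|U_F(J)-y/\mu|\le U_F(1)\bigl(1+\int_0^yh\bigr)$.*

*(b) Suppose that $\bar F(x)\le K_1x^{-7/4}$ and $U_F(1)\le K_1$. Put*
$$R(s,v)=\int_{[0,v\wedge s]}D(x)\,\{U_F(s-dx)-dx/\mu\}.$$
*Then $E\sup_{s,v}|R(s,v)|\le C(K_1)n^{-1/2}$. If $F$ is fixed and non-arithmetic, then*
$$\lim_{S\to\infty}\sup_n\sqrt n\,E\sup_{s\ge S,\,v}|R(s,v)|=0 .$$

*Proof.* (a) Let $V(x)=U_F(x)-x/\mu$ for $x\ge0$, and $V(x)=0$ for $x<0$. Integrating the first identity in (7) gives $V=h*U_F$. Hence $0\le V(x)\le U_F(1)(1+\int_0^xh)$ for $x\geq0$.

If $\chi$ is the overshoot of the renewal process over $s$, then
$$U_F(s,s+y]-y/\mu=EV(y-\chi)-E(\chi\wedge y)/\mu .$$
Also $P(\chi>x)\le U_F(1)\sum_{j\ge0}\bar F(x+j)\le U_F(1)(\bar F(x)+\mu h(x))$. So $EV(y-\chi)$ and $E(\chi\wedge y)/\mu$ both lie between $0$ and the claimed bound. The interval $[0,y]$ is covered by the bound on $V$, and other intervals follow by taking limits.

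(b) Note that $1/\mu\le U_F(1)\le K_1$. Let $J_i=[(i-1)^2,i^2)$ for $i\ge1$. By (a) and (7), the signed measure defining $R$ satisfies $|\varrho(J_i)|\le Ci^{1/4}$ and $|\varrho|(J_i)\le Ci$, uniformly in $s$ and $v$. By (13) and (14), the supremum of the contribution of $J_i$ has mean at most
$$Cn^{-1/2}\bigl(i^{-3/2}+i\sqrt{F(J_i)}\bigr).$$
These bounds are summable, because
$$\Bigl(\sum_ii\sqrt{F(J_i)}\Bigr)^2\le\sum_ii^{-6/5}\sum_ii^{16/5}F(J_i)\le C(1+EX^{8/5}).$$

For the last claim it now suffices to treat one $J_i$. Divide it into $M$ equal cells. By Blackwell's theorem and monotonicity, $U_F(s-J)-|J|/\mu\to0$ as $s\to\infty$, uniformly over intervals $J\subset J_i$. Apply (14) on each cell. The upper limit as $S\to\infty$ is at most $C(i/M)\sum_{\rm cells}\sqrt{F(\text{cell})}\le Ci/\sqrt M$. Let $M\to\infty$. ∎

For $v\le t$, the definition of $\nu$ and (7) give
$$\Bigl|U_F(t)\int_{[0,v]}D\,d\nu-\frac1\mu\int_0^vD\,dx\Bigr|\le\int_{[0,t]}|R(t-r,v)|\frac{U_G(dr)}{U_G(t)}+\frac1\mu\int_0^v|D(x)|\frac{U_G(x)}{U_G(t)}\,dx.\tag{15}$$
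Note also that $E(\int_0^vD\,dx)^2=\operatorname{Var}(X\wedge v)/n\le q(v)/n$.

From now until the proof of Theorem 3(ii), take $G=\hat F$ and $\ell=\log(\bar G/\bar F)$. Put $\xi_w=E[\log(X/w)\mid X>w]$ and
$$\zeta(x)=\alpha\bigl(\lambda(x)-\xi_u\bigr)\mathbf 1_{\{x>u\}},\qquad Y=\frac1k\sum_{i=1}^n\zeta(X_i),\qquad\Lambda(x)=\frac{D(x\wedge u)}{\bar F(x\wedge u)}+\alpha Y\lambda(x).$$

**Lemma 8.** *Allow $F$ to depend on $n$, with $\alpha$ in a compact subset of $(0,\infty)$. Suppose that $\hat u/u\to1$ in probability, $k\to\infty$ and $\omega=\omega(u)=O(k^{-1/2})$. Then $E\zeta(X)=0$, $E\zeta(X)^2\sim p$, $E\zeta(X)^4=O(p)$ and $\sqrt k\,Y\xrightarrow{D}\mathcal N(0,1)$. Moreover, $\hat p/p\to1$ and $\hat\alpha-\alpha\to0$ in probability, and*
$$\sup_{x\ge0}\frac{|\ell(x)-\Lambda(x)|}{1+\lambda(x)}=o_P(k^{-1/2})+O_P(\omega),\qquad\sup_{x\ge0}\frac{|\ell(x)|}{1+\lambda(x)}=O_P(k^{-1/2}).\tag{16}$$

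*Proof.* By (4), uniformly in $w\in[u/2,2u]$ and $y\ge1$,
$$\bar F(wy)/\bar F(w)=y^{-\alpha}\exp\{O(\omega)(1+\log y)\}.$$
This gives $\xi_w=\xi+O(\omega)$ and the moments of $\zeta$. Lyapunov's theorem gives the limit of $\sqrt k\,Y$.

The interval $[(1-\varepsilon)u,(1+\varepsilon)u]$ has probability at most $p(C\varepsilon+o(1))$. So (13) shows that $\sup_{x\le2u}|D|/\bar F=O_P(k^{-1/2})$, and that the oscillation of $D$ between $u$ and $\hat u$ is $o_P(pk^{-1/2})$. In particular $\hat p/p\to1$ in probability. Therefore
$$\hat\xi-\xi_{\hat u}=\frac1{\hat p}\Bigl(\int_{\hat u}^\infty D\,\frac{dx}x-\xi_{\hat u}D(\hat u)\Bigr)=\frac1p\Bigl(\int_u^\infty D\,\frac{dx}x-\xi_uD(u)\Bigr)+o_P(k^{-1/2}).$$
The leading term equals $\xi Y$. Hence $\alpha-\hat\alpha=\alpha Y+o_P(k^{-1/2})+O_P(\omega)$.

For $x<\hat u$ we have $\ell(x)=\log(1+D(x)/\bar F(x))$. For $x\ge\hat u$,
$$\ell(x)=\log\bigl(1+D(\hat u)/\bar F(\hat u)\bigr)+(\alpha-\hat\alpha)\log(x/\hat u)+O(\omega)(1+\lambda(x)).$$
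Both parts of (16) follow. ∎

We shall use the weight $W=(1+\lambda)e^{\tau\lambda}$, with $\tau=(\alpha-1)_+/2$ unless stated otherwise. It is non-decreasing and $W(2x)\le CW(x)$. If $\alpha>1$, then $\int_{u/4}^\infty W\bar F=O(up)$.

### Proof of Theorem 1

By (11), $|\log(\hat U(t)/U_F(t))|\le\sup_{[0,t]}|\ell|$, so (16) gives the first claim.

If $\alpha>1$, then $|e^\ell-1|\le|\ell|e^{|\ell|}\le O_P(k^{-1/2})W$ on $[0,\infty)$. Since $W(2x)=1$ for $x\le u/2$ and $up\le2m(u/2)$, the quantity $m(t)^{-1}\int_0^tW(2x)\bar F(x)\,dx$ is bounded uniformly in $t$. Apply (11) and (12). ∎

### Proof of Theorem 2

Write $t=t_n$, $v=t\wedge u$ and $L=\lambda(t)$. By passing to subsequences, it suffices to prove (i) in two cases.

**Case I: $\alpha\ge1$, or $t=O(u)$.** By Theorem 1, $\sup_{s\le t}|\hat U(s)/U_F(s)-1|\to0$ in probability. Lemma 6(b) then gives, for each $\varepsilon>0$,
$$\sup_{\varepsilon v\le x\le t}|\nu[0,x]/g(x)-1|=o_P(1).\tag{17}$$
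We shall use that $g(x)\asymp x/t$ on $[0,t]$ and $g'\asymp1/t$ on $[0,t/2]$. If $\alpha\le1$, then $\sup_{[0,t]}|\ell|=o_P(1)$ by (16).

*Step 1: the linear term.* Let $a=p^{-1}\int_u^\infty\bar F\,dg$, $b=\alpha p^{-1}\int_u^\infty\lambda\bar F\,dg$ and
$$\psi(x)=g(x\wedge u)+a\mathbf 1_{\{x>u\}}+b\zeta(x),\qquad\sigma^2=\operatorname{Var}\psi(X),\qquad s_n=\sigma/\sqrt n .$$
By Fubini's theorem,
$$\int_0^t\bar F\Lambda\,dg=\frac1n\sum_{i=1}^n\bigl(\psi(X_i)-E\psi(X)\bigr).\tag{18}$$

We have $\operatorname{Var}(X\wedge y)\asymp q(y)$ as $y\to\infty$. This is clear if $EX^2<\infty$. Otherwise the bound $m(y)\le y_0+\sqrt{\bar F(y_0)q(y)}$, valid for every $y_0$, shows that $m^2=o(q)$. Since $\operatorname{Var}g(X\wedge u)\ge c_0t^{-2}\operatorname{Var}(X\wedge\frac v2)$, it follows that $\operatorname{Var}g(X\wedge u)\asymp q(v)/t^2$.

The first two terms of $\psi$ are non-decreasing, hence non-negatively correlated. Both are constant on $(u,\infty)$, hence uncorrelated with $\zeta$. Therefore
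$$\sigma^2\asymp q(v)/t^2+p(a^2+b^2).\tag{19}$$
As $v^2p\le q(v)$, each of the three terms has fourth moment at most $C\sigma^4/p$. The Lyapunov ratio is thus $O(1/k)$, and (18) divided by $s_n$ tends in law to $\mathcal N(0,1)$.

If $t\ge u/2$, then
$$B:=\frac1t\int_{u/4}^tW\bar F\le C\sqrt p\,\sigma,\qquad\text{that is,}\qquad k^{-1/2}B\le Cs_n.\tag{20}$$
Indeed, (19) gives $t\sqrt p\,\sigma\ge c_0\bigl(up+\int_u^{u\vee(t/2)}(1+\lambda)\bar F\bigr)$. For $\alpha>1$ the term $up$ suffices. For $\alpha\le1$, substitute $x=2y$ in the part of $B$ above $2u$.

*Step 2: replacing $\bar G-\bar F$ by $\bar F\Lambda$.* With probability tending to one, these functions agree on $[0,u/2)$. On $[u/2,t]$, (16) gives
$$|e^\ell-1-\Lambda|\le|\ell-\Lambda|+\ell^2e^{|\ell|}\le o_P(k^{-1/2})\,W .$$
By (12), (20) and $U_F(t)m(t)\ge t$, we obtain $\int|\bar G-\bar F-\bar F\Lambda|\,d\nu=o_P(s_n)$.

*Step 3: replacing $\nu$ by $dg$ on $(u,t]$.* Consider a block $(y,2y\wedge t]$ with $y=2^ju<t$, $j\ge0$. On it, the supremum and the total variation of $\bar F\Lambda$ are $O_P(k^{-1/2})W(y)\bar F(y)$. By (17), $|\nu[0,x]-g(x)|=o_P(y/t)$ there. Both bounds are uniform in $j$.

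Integrate by parts on each block and use $yW(y)\bar F(y)\le C\int_{y/2}^yW\bar F$. The total error is $o_P(k^{-1/2}B)=o_P(s_n)$.

*Step 4: replacing $\nu$ by $dg$ on $[0,v]$.* On this interval $\bar F\Lambda=D$.

First let $\alpha<2$. Put $d_n=(v/t)\sqrt{\bar F(v)/n}\le Cs_n$, and fix $\gamma\in(\alpha/2,\theta)$. With probability tending to one,
$$\nu[0,x]+g(x)\le C(v/t)(x/v)^\gamma\qquad(1\le x\le v).$$
For $\alpha\ge1$ this follows from Lemma 6(b). For $\alpha<1$ it follows from Proposition 5, Potter's bounds and $t\asymp v$. By (13), on this event $\int_{[0,\varepsilon v]}|D|\,(d\nu+dg)$ is bounded by a variable whose mean, for large $n$, is at most
$$\frac{Cv}{t\sqrt n}\sum_{1\le2^j\le2\varepsilon v}(2^j/v)^\gamma\bar F(2^j)^{1/2}\le C\varepsilon^{\gamma-\alpha/2}d_n .$$

Divide $(\varepsilon v,v]$ into $M$ equal cells $J$. Their $dg$-masses satisfy $g(J)\le CM^{-\theta}v/t$. By (13), (14) and (17),
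$$\Bigl|\int_{(\varepsilon v,v]}D\,(d\nu-dg)\Bigr|\le o_P(d_n)+2\sum_Jg(J)\operatorname{osc}_JD .$$
By (13) and the Cauchy–Schwarz inequality, the sum has mean at most $C_\varepsilon M^{-\theta/2}d_n$. Let $n\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. The error on $[0,v]$ is $o_P(s_n)$.

Now let $\alpha\ge2$, and use (15). For every $S$, its first right-hand term is at most
$$\sup_{s\ge S}|R(s,v)|+\sup_s|R(s,v)|\,\hat U(S)/\hat U(t).$$
So this term is $o_P(n^{-1/2})$ by Lemma 7(b). The second term is $O_P(1)\,v^{-1}\int_0^v(1+x)|D|\,dx$. This is $o_P(\sqrt{q(v)/n})$, because $x^2\bar F(x)=o(q(x))$ when $\alpha\ge2$. The same bound applies to $t\int_0^vD\,dg-\int_0^vD\,dx=-t^{-1}\int_0^vxD\,dx$. Since $\mu U_F(t)\sim t$, the error is again $o_P(s_n)$.

Combining Steps 2–4 with (11) and (18), we get
$$\frac{U_F(t)}{\hat U(t)}-1=U_F(t)\Bigl[\frac1n\sum_{i=1}^n\bigl(\psi(X_i)-E\psi(X)\bigr)+o_P(s_n)\Bigr].\tag{21}$$

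*Step 5: $\hat\sigma(t)/\sigma\to1$ in probability.* By (9), both $\hat g(x)/g(x)$ and $\hat g(x\wedge\hat u)/g(x\wedge u)$ tend to $1$ in probability, uniformly in $x,t>0$.

If $t<u/2$, then $a,b,\hat a,\hat b$ all vanish with probability tending to one. Otherwise write
$$\hat p\hat a=\int_{\hat u}^\infty\bar G\,d\hat g,\qquad\hat p\hat b=\hat\alpha\int_{\hat u}^\infty\log(x/\hat u)\,\bar G\,d\hat g .$$
Replace $\bar G$ by $\bar F$, using $(1+\lambda)|e^\ell-1|\le o_P(1)W$ on $[0,t]$. Next replace $\hat g$ by $g$, integrating by parts as in Step 3. Finally replace $(\hat u,\hat\alpha)$ by $(u,\alpha)$, using $g(\hat u)-g(u)=o_P(u/t)$. On a dyadic block starting at $y\ge u/2$, each replacement costs $o_P(1)\,yW(y)\bar F(y)/t$. Hence $\hat p\hat a-pa$ and $\hat p\hat b-pb$ are $o_P(B)$. By (19) and (20),
$$\sqrt p\,\bigl(|\hat a-a|+|\hat b-b|\bigr)=o_P(\sigma).$$

Only $o_P(k)$ observations lie between $u$ and $\hat u$. So $\hat g(x\wedge\hat u)+\hat a\mathbf 1_{\{x>\hat u\}}$ differs from $f=\psi-b\zeta$ by $o_P(\sigma)$ in $L^2(F_n)$. By Chebyshev's inequality and the fourth-moment bounds of Step 1, the empirical variance of $f$ is $\operatorname{Var}f(X)+o_P(\sigma^2)$. Also $\hat p\hat b^2=b^2E\zeta(X)^2+o_P(\sigma^2)$. This proves Step 5.

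Since $\hat U(t)/U_F(t)\to1$ in probability, (21) and Step 1 prove (i) in Case I.

**Case II: $\alpha<1$ and $t/u\to\infty$.** A beta integral gives
$$c_\alpha:=\int_0^1y^{-\alpha}\,dg_{1,\alpha}(y)=\Gamma(1+\alpha)\Gamma(1-\alpha).$$
Since $m_G(\hat u)=O_P(up)$, (6) gives $m_G(ty)/(t\bar G(t))\to y^{1-\alpha}/(1-\alpha)$ in probability. Apply Lemma 6(a) along almost surely convergent subsequences. It shows that $\hat U(t)\bar G(t)\to1/c_\alpha$ in probability. Likewise $U_F(t)\bar F(t)\to1/c_\alpha$.

We claim that
$$\log\bigl(U_F(t)/\hat U(t)\bigr)=\alpha LY+o_P(L/\sqrt k).\tag{22}$$
The left side equals $\ell(t)+o_P(1)$, so (16) proves (22) if $\liminf L/\sqrt k>0$.

By subsequences, it remains to consider $L=o(\sqrt k)$. Then Theorem 1 and Lemma 6(b) apply, and
$$\pi[\varepsilon t,t]\xrightarrow{P}c_\alpha^{-1}\int_\varepsilon^1y^{-\alpha}\,dg_{1,\alpha}(y).$$
The limit tends to $1$ as $\varepsilon\to0$. Hence $\int\lambda\,d\pi=L(1+o_P(1))$. By (11) and (16), the left side of (22) is $\int\ell\,d\pi+O_P(L^2/k)$, and (22) follows from (16).

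The substitution $x=ty$ and dominated convergence give, in probability,
$$\hat p\hat a\sim c_\alpha\bar G(t),\qquad\hat p\hat b\sim\alpha Lc_\alpha\bar G(t).$$
Thus $u/t=o_P(\hat a)$ and $\hat a=o_P(\hat b)$. The empirical mean square of $\hat g(X_i\wedge\hat u)$ is $O_P(pu^2/t^2)$. So $\hat\sigma(t)\sim\sqrt{\hat p}\,\hat b$, and $\hat U(t)\hat\sigma(t)/\sqrt n\sim\alpha L/\sqrt k$ in probability. With (22), this gives $T_n(t)=-\sqrt k\,Y+o_P(1)$, and (i) is proved.

**The band.** Let $\alpha>1$ and $t\ge u$, so that $v=u$. Put
$$f_1=x\wedge u,\qquad f_2=f_1-f_1^2/(2u),\qquad f_3=\mathbf 1_{\{x>u\}},\qquad f_4=\zeta .$$
Then $\psi=t^{-1}(1-u/t)f_1+ut^{-2}f_2+af_3+bf_4$, with non-negative coefficients.

All error terms in Steps 2–5 are uniform in $t\ge u$. Indeed, Theorem 1, (16) and (17) are uniform. In Step 4 we use $dg\le dx/t$, so that the remaining random bounds are $1/t$ times quantities free of $t$. In Step 5 we apply Chebyshev's inequality to the empirical covariances of $f_1,f_2,f_3$.

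Let $Z_n$ be the vector of the four standardized sums $\sum_if_j(X_i)$, and let $\Sigma_n$ be its covariance matrix. We have shown that
$$\sup_{t\ge u}|T_n(t)|\le(1+o_P(1))\sup_{w\in[0,\infty)^4,\ |w|=1}\frac{|w^\top Z_n|}{\sqrt{w^\top\Sigma_nw}}+o_P(1).$$
As in Step 1, the entries of $\Sigma_n$ are non-negative, so $w^\top\Sigma_nw\ge1$. Also as in Step 1, each coordinate has Lyapunov ratio $O(1/k)$.

Along a subsequence with $\Sigma_n\to\Sigma$, we therefore have $Z_n\to\Sigma^{1/2}N$ in law, with $N$ standard normal in $\mathbb R^4$. The supremum converges in law to the corresponding supremum for the limit. That supremum is at most $|N|$ by the Cauchy–Schwarz inequality. This proves (ii). ∎

### Proof of Theorem 3

Uniformly over $\mathcal H$ we have $\bar F(x)\asymp(1\vee x)^{-\alpha}$. Hence $m(t)\asymp\int_1^tx^{-\alpha}dx$ and $q(t)\asymp\int_1^tx^{1-\alpha}dx$ for $t\ge2$. Let $u\asymp u_*$ and $v=t\wedge u$. Since $k^{-1/2}up\le\sqrt{q(u)/n}$, (10) gives
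$$m(t)\,r_n(t,\alpha)\asymp\sqrt{q(v)/n}+\mathbf 1_{\{t\ge u/2\}}\,k^{-1/2}\int_{u/4}^t(1+\lambda)\bar F.\tag{23}$$

**(i)** It suffices to show that the logarithmic error is $O_P(r_n)$ along any sequence of permitted pairs $(F,t)$. Take $u=(cn/k_*)^{1/\alpha}$. Then $k\sim k_*$ and $\omega(u)=O(k^{-1/2})$. Chebyshev's inequality for $\bar F_n((1\pm\varepsilon)u)$ gives $\hat u/u\to1$ in probability. So Lemma 8 applies. We pass to subsequences freely.

If $\log t>\sqrt{k_*}$ and $\alpha\le1-1/K$, then $r_n\asymp k^{-1/2}(1+\lambda(t))$. The claim follows from (11) and (16).

In the remaining cases, take $\tau=0$ in $W$ if $\log t\le\sqrt{k_*}$. Otherwise $\alpha\ge1+1/K$, and we take $\tau=1/(2K)$. As in the proof of Theorem 1,
$$|e^\ell-1|\le O_P(k^{-1/2})\,W\ \text{ on }[0,t],\qquad\sup_{s\le t}\bigl|\log(\hat U(s)/U_F(s))\bigr|=O_P(1).$$
By the second relation and (11), it is enough to prove that $U_F(t)\int(\bar G-\bar F)\,d\nu=O_P(r_n)$.

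On $[0,t]$ we have
$$|\bar G-\bar F-D\mathbf 1_{[0,v]}|\le O_P(k^{-1/2})\,W\bar F\,\mathbf 1_{[u/2,\infty)} .$$
By (12) and (23), this difference contributes $O_P(r_n)$. It remains to bound $U_F(t)\int_{[0,v]}D\,d\nu$.

If $\alpha\le7/4$, apply (12) with $\phi(x)=\sup_{y\le x\wedge v}|D(y)|/\bar F(y)$. By (13), the resulting bound has mean at most
$$\frac C{m(t)}\Bigl(n^{-1/2}\int_0^v\bar F^{1/2}+k^{-1/2}\int_v^t\bar F\Bigr)\le Cr_n,$$
because $\int_0^v\bar F^{1/2}\le Cv^{1-\alpha/2}\le C\sqrt{q(v)}$.

If $\alpha>7/4$, then $m(t)\asymp1$, and Lemma 7(b) holds with a uniform $K_1$. In (15) use $\hat U(x)/\hat U(t)=O_P((1+x)/t)$, and $(1+x)\bar F(x)^{1/2}\le C\sqrt{q(v)}$ for $x\le v$. This gives the bound $O_P(\sqrt{q(v)/n})=O_P(r_n)$.

**(ii)** Write $\alpha=\alpha_0$, $t=t_n$, $k=k_*$, $u=u_*$, $v=v_*$ and $Q=\int_1^vx^{1-\alpha}dx$. Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$. For a small $\kappa>0$, put
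$$\eta(x)=\kappa\Bigl(\frac x{\sqrt{nQ}}\mathbf 1_{\{1\le x\le v\}}+\frac1{\sqrt k}\mathbf 1_{\{x>u\}}\Bigr),\qquad\ell(x)=\alpha\int_0^x\eta(y)\frac{dy}y,\qquad\bar G=\bar Fe^\ell .$$
Since $v/\sqrt{nQ}\le C\sqrt{v^\alpha/n}\le Ck^{-1/2}$, we have $0\le\eta\le1/2$ for large $n$. So $G$ is a df, with hazard rate $1-\eta$ times that of $F$.

*Membership in $\mathcal H$.* Put $\alpha_1=\alpha(1-\kappa k^{-1/2})$. For $x\ge1$,
$$\log\bigl(x^{\alpha_1}\bar G(x)\bigr)=\alpha\kappa\Bigl(\frac{(x\wedge v)-1}{\sqrt{nQ}}-\frac{\log(x\wedge u)}{\sqrt k}\Bigr).$$
For $x\ge u$ this is a constant, which tends to zero. For $x<u$ it differs from that constant by at most
$$C\kappa k^{-1/2}\bigl(1+\log(u/x)\bigr)\le C\kappa k^{-1/2}(u/x)^{\alpha\rho}=C\kappa x^{-\alpha\rho}.$$
So for small $\kappa$ and large $n$, we have $G\in\mathcal H$ and $|\alpha_1-\alpha|\le k^{-1/2}$.

*Closeness of the samples.* We have $dG/dF=(1-\eta)e^\ell$ and $E_F\ell(X)=E_F\eta(X)$. The Kullback–Leibler divergence between the two $n$-samples is therefore
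$$nE_F\bigl[-\log(1-\eta(X))-\eta(X)\bigr]\le nE_F\eta(X)^2=\kappa^2(\alpha+1).$$
By Pinsker's inequality, their total variation distance is at most $1/2$ for small $\kappa$.

*Separation.* By (11) and Jensen's inequality, $\log(U_F(t)/U_G(t))\ge\int\ell\,d\pi$. Since $U_G(t)\le4U_G(t/4)$, for $y\le t/4$ we have
$$\nu(y,2y]\ge\frac1{4U_F(t)}\inf_{0\le r\le t/4}U_F[t-r-2y,\,t-r-y).$$
Hence $\pi(y,2y]\ge c_0y^{1-\alpha}/m(t)$ for large $t$. For $\alpha\ge1$ this holds for all $y\in[1,t/4]$, by (8). For $\alpha<1$ it holds at $y=t/4$, by regular variation of $U_F$.

In the first case, sum over $y=t/4,t/8,\dots$ with $y\ge1$. In the second, use the single block $y=t/4$. As $\ell$ is non-decreasing, both cases give
$$m(t)\int\ell\,d\pi\ge c_0\int_1^{t/4}\ell(x)x^{-\alpha}dx\ge c_0\Bigl(\sqrt{Q/n}+k^{-1/2}\int_1^{t/4}\lambda(x)x^{-\alpha}dx\Bigr).$$
Here we used $\int_1^{v/4}(x-1)x^{-\alpha}dx\asymp Q$. For $t\ge u/2$ we also have
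$$\int_{u/4}^t(1+\lambda)\bar F\le Cup+C\int_1^{t/4}\lambda\bar F.$$
So (23) yields $\log(U_F(t)/U_G(t))\ge c_0r_n(t,\alpha)$.

Next, $r_n(t,\alpha_1)\asymp r_n(t,\alpha)$. For $\log t\le\sqrt k$ this holds because $x^{\alpha-\alpha_1}$ is bounded on $[1,t]$ and the two values of $u_*$ are asymptotically equal. For larger $t$, both rates have order $\sqrt{Q/n}$ if $\alpha>1$, and order $k^{-1/2}\log t$ if $\alpha<1$.

The total variation distance is at most $1/2$. So any estimator of $\log U(t)$ errs by at least half the separation, with probability at least $1/4$, under one of $F$ and $G$. ∎

### Proof of Proposition 4

(i) Take $V$ and $h$ as in Lemma 7. The identity $\int_0^tU_F(t-x)\bar F(x)\,dx=t$ gives
$$U_F(t)-H_F^{(2)}(t)=V(t)h(t)+\frac1\mu\int_0^t\bigl(V(t)-V(t-x)\bigr)\bar F(x)\,dx .$$
By Sgibnev's theorem, $V(t)\sim c_1t^{2-\alpha}$ with $c_1>0$. By Lemma 7(a), $|V(t)-V(t-x)|\le C(1+x)^{2-\alpha}$.

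The range $x\le1$ contributes $O(1)$. In the rest of the integral, put $x=ty$ and divide by $t^{3-2\alpha}$. The integrand tends to $cc_1\bigl(1-(1-y)^{2-\alpha}\bigr)y^{-\alpha}$, and it is dominated by the integrable function $Cy^{2-2\alpha}$. So both terms on the right are asymptotic to positive multiples of $t^{3-2\alpha}$.

(ii) Let $t=t_n$ and $L=\lambda(t)$. By (16), $\ell-Y\lambda\to0$ in probability, uniformly on $[0,ty]$ for each fixed $y>0$. Since $\log u=o(L)$ and $LY=O_P(1)$,
$$m_G(ty)=(1+o_P(1))\,L\int_0^1e^{LYs}\,ds,\qquad m(ty)\sim L .$$
Lemma 6(a) with $\theta=1$ gives $U_F(t)/\hat U(t)=(1+o_P(1))\,m_G(t)/m(t)$. The result follows because $LY\to zZ$ in law. ∎
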